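# Maximal Perturbations for Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Mayne obtain convergent search directions for $\phi(g(x))$ from the generalized gradient of $\phi$ at one perturbed point. Their hypothesis is that, in some norm, every ball contains a point whose generalized gradient includes all the others in the ball. We determine the positively homogeneous Lipschitz functions on $\mathbb R^m$ with this property. Up to a linear term, they are the signed sums of maxima in independent variables.

Suppose next that the point may be sought in the ball enlarged by a factor $K$. Within the same class, some $K$ suffices exactly when $\phi$ is piecewise linear. Every $K>1$ suffices, in a norm depending on $K$, exactly when $\phi$ has a piecewise linear abs-normal form satisfying the linear independence kink qualification. In each fixed dimension this characterization is stable: a factor close to one forces an implicit form of the same kind with weak feedback. For convex $\phi$ the results hold, up to a translation, without assuming homogeneity.

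## 1. Introduction

A descent method for a locally Lipschitz function must take account of the kinks near the current iterate. The general device for doing so is the bundle of all generalized gradients in a ball [G1], which is seldom computable. For $f(x)=\phi(g(x))$, with $g$ continuously differentiable, Polak and Mayne [P1] use instead the single set $g'(x)^T\partial\phi(g(x)+v)$, for a well chosen perturbation $v$. Their Proposition 2.2 justifies this when, in some norm, one perturbation of size at most $\varepsilon$ produces a set containing those produced by all the others. We call such a perturbation *maximal*.

In [P1], maximal perturbations are exhibited for two outer functions on $\mathbb R^m$: the largest component and the sum of absolute values. The largest eigenvalue is treated by analogy. Since the norm is ours to choose, it is natural to ask which other outer functions can be handled by a better choice of norm. One may also ask what is gained if the perturbation can have size $K\varepsilon$, with $K$ slightly above one.

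The related work known to us gives sufficient conditions in a fixed norm. Tian and So [T1, T2] round a point to a nearby kink in order to test stationarity of two-layer ReLU losses and of piecewise affine functions. Their guarantees apply within an identification radius depending on the function. Kong and Lewis [K1] compare small elements of the bundle of a nondegenerate max function with gradients on its active manifold. The eigenvalue enlargement is analyzed in [C2, O1], and another axiomatic treatment of search directions is given in [L1].

For convex polyhedral $\phi$, the factor $K$ is a linear regularity constant in the sense of [B1, H1]. A related condition number is optimized over diagonal scalings in [D1], and a different intersection property characterizes direct sums of simplices in [G5]. We have not found the optimization of $K$ over all norms, or a converse to Proposition 2.2 of [P1], in the literature.

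We answer both questions for positively homogeneous Lipschitz functions, convex or not. Maximal perturbations exist only for signed sums of maxima in independent variables, plus a linear term. Thus the two examples of [P1] essentially generate all others. An arbitrarily small enlargement admits a much larger class: the functions computed by a linear program text with absolute values whose switching variables are linearly independent. This is the abs-normal form of Griewank [G2] under the linear independence kink qualification (LIKQ) of Griewank and Walther [G4]. LIKQ was introduced as a hypothesis on a formula, under which optimality can be tested efficiently. Here the existence of such a formula turns out to be equivalent to a metric property of the generalized gradient.

Section 2 constructs the perturbations. Section 3 proves the converses and draws consequences for convex and semi-smooth functions. Section 4 proves stability in fixed dimension.

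## 2. Construction of Perturbations

Throughout, $E$ is $\mathbb R^m$ or one of its subspaces, and $\phi:E\to\mathbb R$ is locally Lipschitz, with generalized gradient $\partial\phi$. We use the standard properties of $\partial\phi$ in [C1], including its closed graph and Lebourg's mean value theorem. We write $\partial\phi(U)\triangleq\bigcup_{u\in U}\partial\phi(u)$ and $t_\pm\triangleq\max\{\pm t,0\}$. Closed balls in a norm $N$ are denoted by $B_N(z,\varepsilon)$, and distances by $d_N$. Absolute values of vectors and matrices are taken entrywise.

We call $\phi$ *homogeneous* if $\phi(tz)=t\phi(z)$ for all $t\ge0$. We call it *piecewise linear* if it is a continuous selection of finitely many linear functions. In that case $E$ is covered by finitely many polyhedral cones $C_i$, with nonempty interiors, on which $\phi=\langle\xi_i,\cdot\rangle$, see [S1], and

$$\partial\phi(z)=\operatorname{co}\{\xi_i\mid z\in C_i\}.\tag{2.1}$$

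**Definition 2.1:** Let $K\ge1$. The pair $(\phi,N)$ has *property* $M(K)$ if for every $z\in E$ and $\varepsilon>0$ there is a $w\in B_N(z,K\varepsilon)$ such that

$$\partial\phi(B_N(z,\varepsilon))\subset\partial\phi(w).\tag{2.2}$$

We denote by $\kappa(\phi)\in[1,\infty]$ the infimum of the $K$ for which $M(K)$ holds in some norm. ∎

The inclusion hypothesis of Proposition 2.2 in [P1] holds for every $g$ exactly when it holds for the identity map, and this is property $M(1)$. The number $\kappa$ is unaffected by translations, by invertible linear changes of variables, and by adding an affine function.

**Definition 2.2:** (i) The function $\phi$ is a *signed sum of maxima* if

$$\phi(z)=\langle c,z\rangle+\sum_{l}\mu_l\max\{0,\ \max_{j\in J_l}\langle a_j,z\rangle\},\tag{2.3}$$

where the $\mu_l$ are real, the sets $J_l$ are disjoint, and the vectors $a_j$, $j\in\bigcup_l J_l$, are linearly independent.

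(ii) An *independent abs-form* of $\phi$ is a representation

$$\phi(z)=\langle c,z\rangle+\langle d,|s|\rangle,\qquad s=Zz+L|s|,\tag{2.4}$$

where $Z:E\to\mathbb R^k$ is linear and onto, and the spectral radius $\rho(|L|)$ is less than one. We allow $k=0$, with $\rho(|L|)=0$. The form is *triangular* if $L$ is strictly lower triangular. ∎

The equation for $s$ has a unique solution $s(z)$, by a familiar contraction argument (cf. [G3]) recalled below. A triangular form is precisely a homogeneous piecewise linear abs-normal form satisfying LIKQ at the origin. For example, the output of a feedforward ReLU network with zero input has a triangular form as a function of all its biases.

**Proposition 2.1:** a) If $\phi$ is piecewise linear, then $\kappa(\phi)<\infty$.

b) A signed sum of maxima has property $M(1)$ in some norm.

c) If $\phi$ has an independent abs-form, then

$$\kappa(\phi)\le\frac{1+\rho(|L|)}{1-\rho(|L|)}.\tag{2.5}$$

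**Proof:** a) Fix a norm $N$. By Hoffman's bound [H1], there is a $K$ such that $d_N(z,\bigcap_{i\in I}C_i)\le K\max_{i\in I}d_N(z,C_i)$ for all $z$ and all nonempty $I$. Let $I$ index the cones meeting $B_N(z,\varepsilon)$, and let $w$ be a point of their intersection nearest to $z$. Then (2.2) follows from (2.1).

b) Complete the $\langle a_j,z\rangle$ to a coordinate system. By (2.1), the generalized gradient is then a product over blocks of coordinates. Using the maximum of norms on the blocks, we need only treat $\max_{0\le j\le n}z^j$, where $z^0\triangleq0$.

Take $N(v)=\max_{0\le i,j\le n}(v^i-v^j)$, with $v^0\triangleq0$. Any index $j$ which is maximal somewhere in $B_N(z,\varepsilon)$ satisfies $z^j\ge\max_i z^i-\varepsilon$. Raise all entries satisfying this inequality to $\max_i z^i$, and then subtract the new zeroth entry from every entry. The resulting $w$ lies in $B_N(z,\varepsilon)$ and satisfies (2.2).

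c) Let $\rho(|L|)<\gamma<1$ and $\omega\triangleq(I-\gamma^{-1}|L|)^{-1}(1,\dots,1)^T$. Then $\omega>0$ and $|L|\omega\le\gamma\omega$. Hence $s\mapsto L|s|$ is a $\gamma$-contraction in the norm $\|s\|_\omega\triangleq\max_i|s^i|/\omega^i$. With $Z^+$ a right inverse of $Z$, put

$$N(z)\triangleq\max\{\|Zz\|_\omega,\ \|z-Z^+Zz\|_2\}.$$

Then

$$\|s(u)-s(z)\|_\omega\le N(u-z)/(1-\gamma).\tag{2.6}$$

Given $z$ and $\varepsilon\ge0$, obtain $\tilde s$ from $s(z)$ by setting to zero each component with $|s^i(z)|\le\varepsilon\omega^i/(1-\gamma)$. Define

$$w_\varepsilon(z)\triangleq z+Z^+(\tilde s-L|\tilde s|-Zz).\tag{2.7}$$

Then $s(w_\varepsilon(z))=\tilde s$. Since $Zz=s(z)-L|s(z)|$,

$$N(w_\varepsilon(z)-z)\le(1+\gamma)\|\tilde s-s(z)\|_\omega\le\frac{1+\gamma}{1-\gamma}\,\varepsilon.\tag{2.8}$$

For $\sigma\in\{\pm1\}^k$, let $C_\sigma\triangleq\{z\mid\sigma^is^i(z)\ge0\text{ for all }i\}$. This is the preimage under $Z$ of the image of an orthant under the invertible matrix $I-L\operatorname{diag}(\sigma)$. It is therefore a polyhedral cone with nonempty interior, and $\phi$ is linear on it.

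Let $u\in C_\sigma\cap B_N(z,\varepsilon)$. By (2.6), each nonzero $\tilde s^i$ has the sign of $s^i(u)$, so $w_\varepsilon(z)\in C_\sigma$. Thus (2.2) follows from (2.1), and we let $\gamma\searrow\rho(|L|)$. ∎

The factor $K$ does no harm to the algorithms. In [P1], maps $G_\varepsilon f$ are called *convergent direction finding* (c.d.f.) maps if:

(i) $G_0f=\partial f$;

(ii) $G_\varepsilon f(x)$ increases with $\varepsilon$;

(iii) $G_\varepsilon f(x)$ is convex, bounded on bounded sets, and upper semicontinuous in $(\varepsilon,x)$ wherever $\varepsilon=0$;

(iv) given $\hat x$ and $\varepsilon,\delta>0$, the set $\partial f(x')$ lies within $\delta$ of $G_\varepsilon f(x'')$ for all $x',x''$ near $\hat x$.

**Corollary 2.1:** Let $f=\phi\circ g$, where $\phi$ has an independent abs-form and $g$ is continuously differentiable. Suppose, as in [P1], that $\partial f(x)=g'(x)^T\partial\phi(g(x))$ for all $x$. Then $G_\varepsilon f(x)\triangleq g'(x)^T\partial\phi(w_\varepsilon(g(x)))$ defines a family of c.d.f. maps.

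**Proof:** We follow the proof of Proposition 2.2 in [P1]. Property (i) holds because $w_0(z)=z$. Increasing $\varepsilon$ only creates more zeros in $\tilde s$, which gives (ii) by (2.1). Property (iii) follows from (2.8) and the corresponding properties of $\partial\phi$. For $x',x''$ near $\hat x$ we have $N(g(x')-g(x''))\le\varepsilon$, so that $\partial\phi(g(x'))\subset\partial\phi(w_\varepsilon(g(x'')))$. Continuity of $g'$ now gives (iv). ∎

## 3. Classification

We now show that the list in Proposition 2.1 is complete. Some restriction on $\phi$ is needed, since there are Lipschitz functions whose generalized gradient is the same ball at every point [B2], and these have property $M(1)$ trivially.

**Theorem 3.1:** Let $\phi:\mathbb R^m\to\mathbb R$ be locally Lipschitz and homogeneous.

a) $\kappa(\phi)<\infty$ if and only if $\phi$ is piecewise linear.

b) $\kappa(\phi)=1$ if and only if $\phi$ has a triangular independent abs-form.

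c) $\phi$ has property $M(1)$ in some norm if and only if it is a signed sum of maxima. ∎

The proof rests on two facts and a lemma. For nonempty $U\subset E$, define the subspace

$$W(U)\triangleq\{w\in E\mid\langle\xi,w\rangle\text{ has the same value for all }\xi\in\partial\phi(U)\},$$

and write $W(u)$ for $W(\{u\})$. We say that $(\phi,N)$ has *property* $M'(K)$ if

$$d_N\big(z,\,W(B_N(z,\varepsilon))\big)\le K\varepsilon\quad\text{for all }z\in E,\ \varepsilon>0.\tag{3.1}$$

**Fact 3.1:** (i) Let $U$ be open and convex. Then $w\in W(U)$ if and only if there is an $\alpha$ such that $\phi(u+tw)=\phi(u)+t\alpha$ whenever $u,u+tw\in U$. In that case $\alpha$ is the common value of $\langle\xi,w\rangle$, and $\partial\phi(u+tw)=\partial\phi(u)$.

(ii) Let $\phi$ be homogeneous. Then $\partial\phi(tu)=\partial\phi(u)$ for $t>0$, and $\langle\xi,u\rangle=\phi(u)$ for $\xi\in\partial\phi(u)$. In particular $u\in W(u)$, and $M(K)$ implies $M'(K)$.

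**Proof:** The "only if" part of (i) is the mean value theorem. Its converse, and the two identities in (ii), are clear for gradients at points of differentiability, and they pass to limits and convex hulls. The last assertion of (i) holds because $\phi(\cdot+tw)-\phi$ is constant near $u$. Finally, the point $w$ in (2.2) lies in $W(w)\subset W(B_N(z,\varepsilon))$. ∎

**Fact 3.2:** Let $\phi$ be homogeneous, let $U$ be an open convex cone, and let $0\ne w\in U\cap W(U)$. Let $H$ be a subspace complementary to $\mathbb Rw$. Then there is a unique locally Lipschitz homogeneous $\psi:H\to\mathbb R$ with

$$\phi(h+tw)=\psi(h)+t\phi(w)\quad\text{whenever }h\in H,\ h+tw\in U.\tag{3.2}$$

If $(\phi,N)$ has property $M'(K)$, then so does $(\psi,N_H)$, where $N_H(h)\triangleq\min_tN(h+tw)$.

**Proof:** For $h$ in a bounded set, $h+tw\in U$ for all large $t$. By Fact 3.1, $\phi(h+tw)-t\phi(w)$ is independent of $t$ as long as $h+tw\in U$. This defines $\psi$, which is clearly locally Lipschitz and homogeneous.

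Given $h$ and $\varepsilon$, take $t$ so large that $B\triangleq B_N(h+tw,\varepsilon)\subset U$. The projection onto $H$ along $w$ maps $B$ onto $B_{N_H}(h,\varepsilon)$ and does not increase distances. By (3.2), it maps $W(B)$ into the subspace $W(B_{N_H}(h,\varepsilon))$ formed for $\psi$. This gives (3.1) for $\psi$. ∎

Norms whose factors tend to one may degenerate. The next lemma shows that their limit still identifies a hyperplane on each side of which $\phi$ is affine in a transversal direction.

**Lemma 3.1:** Let $\phi$ be homogeneous, with $W(E)=\{0\}$. Suppose that $(\phi,N_n)$ has property $M'(K_n)$, that $K_n\to1$, and that $N_n$ converges pointwise to a seminorm $N$. Let $N$ be differentiable at $b$, with $N(b)=1$. Put $y\triangleq\nabla N(b)$ and $U^\pm\triangleq\{u\mid\pm\langle y,u\rangle>0\}$. Then there are vectors $w^\pm$ with $\langle y,w^\pm\rangle=\pm1$ such that

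$$W(U^\pm)=W(w^\pm)=\mathbb Rw^\pm,\tag{3.3}$$

$$\phi(u+tw^\pm)=\phi(u)+t\phi(w^\pm)\quad\text{whenever }u,\ u+tw^\pm\in\operatorname{cl}U^\pm.\tag{3.4}$$

**Proof:** Write $H=y^\perp$ and $W^\pm=W(U^\pm)$. We make three observations, each also valid with the signs exchanged.

(a) Let $w\in W^+$ with $\langle y,w\rangle\ge0$. For $u\in U^+$ and $t>0$, Fact 3.1 gives $\partial\phi(u)=\partial\phi(u+tw)=\partial\phi(w+u/t)$. Letting $t\to\infty$ yields $\partial\phi(U^+)\subset\partial\phi(w)$. Hence $W(w)\subset W^+$, and the slope of $\phi$ along $w$ in $U^+$ is $\phi(w)$. By continuity, $\phi(u+tw)=\phi(u)+t\phi(w)$ whenever both points are in $\operatorname{cl}U^+$.

(b) $W^+\cap W^-\cap H=\{0\}$. Indeed, for $w$ in this set the last identity holds in both closed half-spaces, so that $w\in W(E)$.

(c) If $W^+\not\subset H$, then $W^-\cap H=\{0\}$. To see this, take $v\in W^+\cap U^+$ and $w\in W^-\cap H$. For $h\in H$, $\tau>0$ and real $t$, (a) gives

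$$\phi(h+\tau v+tw)=\phi(h+tw)+\tau\phi(v)=\phi(h+\tau v)+t\phi(w).$$

Thus $w\in W^+$, and $w=0$ by (b).

We now use the norms. By finite dimensionality there are finite sets $S^\pm\subset U^\pm$ with $W(S^\pm)=W^\pm$. Their points may be multiplied by any positive numbers. Since $N(b-\tau u)=1-\tau\langle y,u\rangle+o(\tau)$, we may therefore assume that, for some $\theta<1$, $N(\pm b-u)<\theta$ for all $u\in S^\pm$.

Fix $n$ so large that $S^\pm\subset B_{N_n}(\pm b,\theta)$ and

$$K_n^2\theta<N_n(b).\tag{3.5}$$

Apply (3.1) at $b$ and at $-b$, and recall that $W^-=-W^-$. This gives vectors $v^+\in W^+$ and $v^-\in W^-$, both in the ball $B\triangleq B_{N_n}(b,K_n\theta)$. By (3.5), they are nonzero.

Suppose that $W^+$ and $W^-$ both lie in $H$. Then (a) and (b) give

$$W(B)\subset W(v^+)\cap W(v^-)\subset W^+\cap W^-=\{0\}.$$

A further application of (3.1), this time to $B$, contradicts (3.5).

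Hence one of the two subspaces, say $W^+$, is not contained in $H$. By (c), the nonzero subspace $W^-$ is a line not contained in $H$. By (c) with the signs exchanged, so is $W^+$. We normalize generators of these lines to obtain $w^\pm$. Then (3.3) and (3.4) follow from (a) and Fact 3.1(ii). ∎

**Proof of Theorem 3.1:** Sufficiency follows from Proposition 2.1. We prove necessity assuming only the weaker property $M'$ in place of $M$. We use induction on $\dim E$, the case of dimension zero being trivial.

a) Let $z\neq0$. The subspaces $W(B_N(z,\varepsilon))$ increase as $\varepsilon$ decreases, so they are constant for $\varepsilon\le\varepsilon_0$, say. By (3.1), this constant subspace contains $z$. Apply Fact 3.2 with $w=z$ and with $U$ the cone generated by the interior of $B_N(z,\varepsilon_0)$. By induction, $\phi$ agrees on $U$ with a piecewise linear function. Finitely many such cones cover the unit sphere, so $\phi$ is piecewise linear.

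In parts b) and c) we may assume that $W(E)=\{0\}$. Otherwise Fact 3.2, with $U=E$, expresses $\phi$ as a linear function plus a function of fewer variables, to which the induction hypothesis applies.

b) Take norms $N_n$ with factors $K_n\to1$, scaled to have maximum one on the Euclidean unit sphere. By the Arzelà–Ascoli theorem, a subsequence converges to a nonzero seminorm. This seminorm is differentiable almost everywhere, so Lemma 3.1 applies. Put

$$H=y^\perp,\quad\psi=\phi|_H,\quad t=\langle y,z\rangle,\quad\pi z=z+tw^-,\quad q=w^++w^-.$$

Then $\pi z$ and $q$ lie in $H$. Considering $t\ge0$ and $t\le0$ separately, we obtain from (3.4)

$$\phi(z)=\psi(\pi z-t_+q)+[\phi(w^+)+\phi(w^-)]\,t_+-\phi(w^-)\,t.\tag{3.6}$$

By (3.4), $\psi$ is the function given by Fact 3.2 for $U=U^-$ and $w=w^-$. It therefore has property $M'(K_n)$ in some norm for each $n$. By induction, it has a triangular form, with matrices $Z$ and $L$.

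Introduce $s^0=t$ as a new first switching variable. Since $t_+=(t+|s^0|)/2$, the switching variables of $\psi$ at $\pi z-t_+q$ satisfy

$$s=Z(\pi z-\tfrac12tq)-\tfrac12Zq\,|s^0|+L|s|.$$

The map $z\mapsto(t,\pi z-\frac12tq)$ is an isomorphism of $E$ onto $\mathbb R\times H$. Hence (3.6) gives a triangular independent abs-form of $\phi$.

c) Let $(\phi,N)$ have property $M'(1)$, and write $m=\dim E$. By a), $\phi$ is piecewise linear. The gradients of $N$ span $E$, because $N$ is constant along any direction orthogonal to all of them. Choose a basis $y_1,\dots,y_m$ among these gradients. Lemma 3.1, with $N_n=N$, gives vectors $w_e^\pm$ for $e=1,\dots,m$.

Let $r_1,\dots,r_p$ generate the distinct half-lines among the $\mathbb R_+w_e^\pm$. Form a multigraph on the nodes $1,\dots,p$, in which edge $e$ joins the nodes of $w_e^+$ and $w_e^-$. If $\pm\langle y_e,r_i\rangle>0$, then (3.3) gives $\mathbb Rw_e^\pm\subset W(r_i)=\mathbb Rr_i$. Thus $\langle y_e,r_i\rangle$ is positive at one end of edge $e$, negative at the other, and zero at all remaining nodes.

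We claim that the graph is a forest. Let $\Gamma$ be the finite set of values taken by $\nabla\phi$ on open sets, and put

$$\delta_i(\xi)\triangleq\phi(r_i)-\langle\xi,r_i\rangle.$$

Consider an edge $e$ with ends $i,j$, and choose $y=\pm y_e$ so that $\langle y,r_i\rangle>0>\langle y,r_j\rangle$. By (3.4), $\delta_i$ vanishes on gradients taken in $\{\langle y,\cdot\rangle>0\}$, and $\delta_j$ vanishes on those taken in $\{\langle y,\cdot\rangle<0\}$.

Suppose that $\xi\in\Gamma$ and $\delta_i(\xi)\ne0$. Then $\xi$ is taken on an open subset of the negative half-space, so $\delta_j(\xi)=0$. By (3.4), $\phi=\langle\xi,\cdot\rangle$ on a nonempty relatively open set $O\subset y^\perp$. By (3.4) again, $\phi$ is linear on $O+\mathbb R_+r_i$, with a gradient $\xi'=\xi+\lambda y\in\Gamma$. From $\delta_i(\xi')=0$ we get

$$\lambda=\delta_i(\xi)/\langle y,r_i\rangle,\qquad\delta_j(\xi')=-\lambda\langle y,r_j\rangle.$$

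Both numbers are nonzero and have the sign of $\delta_i(\xi)$. The step can therefore be repeated from $\xi'$ along any edge at $j$.

A starting vector $\xi$ exists at every node $i$, since $r_i\notin W(E)$. If there were a cycle, we could go around it indefinitely. Each circuit would add to $\xi$ nonzero multiples, of fixed signs, of the linearly independent vectors belonging to its edges. This contradicts the finiteness of $\Gamma$, and proves the claim.

In a forest, the $r_i$ and $y_e$ can be rescaled by positive factors so that $\langle y_e,\sum_lt_lr_l\rangle=\pm(t_i-t_j)$ for every edge $e$ with ends $i,j$. For each tree $T$, the sum $\sum_{i\in T}r_i$ is then orthogonal to all $y_e$, and hence zero. The incidence matrix of a forest with $m$ edges has rank $m$, so the $r_i$ span $E$. Deleting one node from each tree leaves $m$ spanning vectors, which form a basis.

Let $F(t)\triangleq\phi(\sum t_ir_i)-\sum t_i\phi(r_i)$. If $i,j$ are adjacent and $t_i>t_j$, then by (3.4) lowering $t_i$ to $t_j$ leaves $F$ unchanged. Such steps introduce no new coordinate values, so after finitely many of them $t$ equals its original minimum throughout each tree. At that stage $\sum t_ir_i=0$. Consequently

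$$F(t)=\sum_T\Big(\sum_{i\in T}\phi(r_i)\Big)\max_{i\in T}(-t_i).$$

Setting $t_i=0$ at the deleted nodes gives (2.3). ∎

The classes in Theorem 3.1 are all different, as the following examples show.

The largest eigenvalue of a Hermitian matrix of order at least two is not piecewise linear, so $\kappa=\infty$. The perturbation used for it in [P1] therefore cannot be made maximal in the sense of (2.2), whatever the norm and the factor.

The function $\max\{|z^1|+|z^2|,z^3\}$ has a triangular form, with $s=(z^1,\,z^2,\,z^3-|s^1|-|s^2|)$. Its generalized gradient at the origin is a square pyramid, whereas that of (2.3) is a product of simplices. Thus $\kappa=1$, but no norm attains this value.

For the form (2.4), $W(z)$ contains the intersection of the cones $C_\sigma$ through $z$. The dimension of this intersection is $m-k$ plus the number of nonzero components of $s(z)$. So $\dim W(z)=1$ on at most $2m$ half-lines. The function $\|z\|_\infty$ has $2^m$ such half-lines, and hence $1<\kappa<\infty$ for it when $m\ge3$.

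We next drop homogeneity for two classes of functions. In the convex case, the condition $\kappa=1$ singles out the value functions of acyclic dynamic programs with independent rewards.

**Corollary 3.1:** Let $\phi:\mathbb R^m\to\mathbb R$ be convex.

a) If $\kappa(\phi)<\infty$, then $\phi(\bar z+\cdot)-\phi(\bar z)$ is homogeneous for some $\bar z$, so that Theorem 3.1 applies to it.

b) $\kappa(\phi)=1$ if and only if, for some $\bar z$,

$$\phi(\bar z+z)=\phi(\bar z)+\langle c,z\rangle+\sum_i\mu_iV_i(z),$$

$$V_i(z)=\max\Big\{\sum_{j<i}p_{ij}V_j(z),\ \langle a_i,z\rangle+\sum_{j<i}p'_{ij}V_j(z)\Big\},\tag{3.7}$$

where $\mu_i,p_{ij},p'_{ij}\ge0$ and the $a_i$ are linearly independent.

**Proof:** a) Let $\phi^*$ be the conjugate of $\phi$. Finitely many of the pairs $(\xi,\phi^*(\xi))$, $\xi\in\partial\phi(\mathbb R^m)$, have the same affine hull as all of them. By (2.2), applied to a large ball, these finitely many $\xi$ lie in one set $\partial\phi(\bar z)$. They satisfy the affine equation $\langle\xi,\bar z\rangle-\phi^*(\xi)=\phi(\bar z)$, which therefore holds for all the pairs. Hence

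$$\phi(\bar z+z)=\max_{\xi\in\partial\phi(\mathbb R^m)}\{\langle\xi,\bar z+z\rangle-\phi^*(\xi)\}=\phi(\bar z)+\max_{\xi\in\partial\phi(\mathbb R^m)}\langle\xi,z\rangle.$$

b) Given (3.7), let $s^i$ be the second argument of the maximum minus the first. Then $V_i=\sum_{j<i}p_{ij}V_j+(s^i+|s^i|)/2$. Inductively, $s^i$ equals $\langle a_i,z\rangle$ plus a linear combination of the $\langle a_j,z\rangle$ and $|s^j|$ with $j<i$. This gives a triangular independent abs-form.

Conversely, by a) we may take $\phi$ homogeneous and repeat the induction in the proof of Theorem 3.1 b). Suppose that the convex function $\psi$ in (3.6) has a representation (3.7), with $\bar z=0$. Put

$$V_0'(z)\triangleq t_+,\qquad V_i'(z)\triangleq V_i(\pi z-t_+q)+t_+V_i(q).$$

The $V_i'$ satisfy the same recursion, with rewards $\langle a_i,\pi z\rangle$ and with additional multiples of $V_0'$ in the two arguments. The coefficients of $V_0'$ are

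$$V_i(q)-\sum_{j<i}p_{ij}V_j(q)\qquad\text{and}\qquad V_i(q)-\langle a_i,q\rangle-\sum_{j<i}p'_{ij}V_j(q),$$

and both are nonnegative by (3.7). By (3.6), $\phi$ is a linear function plus

$$\sum_i\mu_iV_i'+[\phi(w^+)+\phi(w^-)-\phi(q)]\,V_0'.$$

The last coefficient is nonnegative by subadditivity. Finally, the functionals $t$ and $\langle a_i,\pi z\rangle$ are linearly independent. ∎

Recall that $\phi$ is *semi-smooth* at $\bar z$ [M1, Q1] if the directional derivative $\psi\triangleq d\phi(\bar z,\cdot)$ exists and $\langle\xi,h\rangle-\psi(h)=o(\|h\|_2)$, uniformly for $\xi\in\partial\phi(\bar z+h)$.

**Corollary 3.2:** Let $\phi$ be semi-smooth at $\bar z$. If $(\phi,N)$ has property $M(K)$, then $(\psi,N)$ has property $M'(K)$. Consequently, $\psi$ is piecewise linear if $\kappa(\phi)<\infty$, has a triangular independent abs-form if $\kappa(\phi)=1$, and is a signed sum of maxima if $\phi$ has property $M(1)$.

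**Proof:** The functions $\phi_t(u)\triangleq[\phi(\bar z+tu)-\phi(\bar z)]/t$ have property $M(K)$, and converge to $\psi$ as $t\searrow0$. Fix $z$ and $\varepsilon'>\varepsilon>0$. Choose $w_t\in B_N(z,K\varepsilon')$ with

$$\partial\phi_t(B_N(z,\varepsilon'))\subset\partial\phi_t(w_t)=\partial\phi(\bar z+tw_t).$$

Along a sequence $t\searrow0$ we have $w_t\to w$. By semi-smoothness, $\langle\xi,w\rangle\to\psi(w)$ uniformly for $\xi\in\partial\phi_t(B_N(z,\varepsilon'))$. The mean value theorem then gives, in the limit, $\psi(u+\tau w)=\psi(u)+\tau\psi(w)$ for $u$ and $u+\tau w$ in this ball. By Fact 3.1(i), $w$ lies in the subspace $W(B_N(z,\varepsilon))$ formed for $\psi$. Letting $\varepsilon'\searrow\varepsilon$ gives (3.1).

The remaining assertions follow because the necessity proofs in Theorem 3.1 used only $M'$. ∎

## 4. Stability

There is no gap above the value $\kappa=1$, even in the plane. For $0<\gamma<1$, consider

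$$\phi=|s^1|+|s^2|,\qquad s^1=z^1+\gamma|s^2|,\qquad s^2=z^2+\gamma|s^1|.$$

This function equals one at the four points $(\pm1,-\gamma)$, $(-\gamma,\pm1)$, and is linear between the half-lines through them. No three of the points are collinear, so all four half-lines are kinks. No two of the half-lines are opposite. A triangular form in the plane with four kink half-lines has two opposite ones, namely those on the line $s^1=0$. Hence $1<\kappa(\phi)\le(1+\gamma)/(1-\gamma)$.

We shall show that weak feedback of this kind is the only way for $\kappa$ to be close to one in a fixed dimension. This is a converse to (2.5).

**Theorem 4.1:** For every $m$ and every $\gamma\in(0,1)$ there is an $\eta>0$ with the following property. Each locally Lipschitz homogeneous $\phi:\mathbb R^m\to\mathbb R$ with $\kappa(\phi)<1+\eta$ has an independent abs-form with $\rho(|L|)<\gamma$. ∎

The function now varies with the norm, and no exact splitting such as (3.6) is available. We work instead with a limiting description of the generalized gradients.

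Suppose that the theorem is false. Then there are homogeneous $\phi_n$, none having the required form, and norms $N_n$ such that $(\phi_n,N_n)$ has property $M'(K_n)$, with $K_n\to1$. The $\phi_n$ are piecewise linear by Theorem 3.1. Write $W_n$ for the map $W$ belonging to $\phi_n$.

Applying Fact 3.2 repeatedly with $U=E$, and passing to a subsequence, we may assume that all $\phi_n$ are defined on one space $E$ and that $W_n(E)=\{0\}$. We again denote its dimension by $m$. It is positive, because linear functions have the required form. By John's theorem [J1], we may also assume, after linear changes of variables, that

$$m^{-1/2}\|z\|_2\le N_n(z)\le\|z\|_2.$$

To avoid repeated extraction of subsequences, fix a free ultrafilter on the positive integers. "Almost all $n$" and all limits in $n$ refer to this ultrafilter. The $N_n$ converge to a norm $N$, uniformly on bounded sets.

A *flat* is a sequence $A=(A_n)$ of nonempty affine subspaces of $E$. Equality, inclusion and dimension of flats are understood for almost all $n$. Let $A^\circ$ be the set of limits of bounded sequences $w_n$ such that $\langle\cdot,w_n\rangle$ is constant on $A_n$. This is a subspace of dimension $m-\dim A$.

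If $A\subset A'$, then $A^\circ\supset A'^\circ$, and if in addition the dimensions agree, then $A=A'$. Hence every nonempty family of flats has a least upper bound, and it is that of a finite subfamily. Indeed, one takes a finite subfamily whose termwise affine hull has the largest dimension.

Let $D(u,\varepsilon)$ be the open Euclidean ball. The flats $(\operatorname{aff}\partial\phi_n(D(u,\varepsilon)))_n$ decrease as $\varepsilon\searrow0$, so they are eventually equal to a flat $A(u)$. We call $\varepsilon$ *small for* $u$ when this equality holds. For nonempty $U\subset E$, let $A(U)$ be the least upper bound of the $A(u)$, $u\in U$.

**Fact 4.1:** (i) $A(tu)=A(u)$ for $t>0$. If $\varepsilon$ is small for $u$, then $A(u')\subset A(u)$ for all $u'\in D(u,\varepsilon)$. Every nonempty compact $U$ has a neighborhood $U'$ with $\partial\phi_n(U')\subset A(U)_n$ for almost all $n$.

(ii) $u\in A(u)^\circ$.

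(iii) If $w\in A(u)^\circ$, then $A(u+tw)=A(u)$ for all sufficiently small $|t|$.

(iv) If $y=\nabla N(b)$, with $N(b)=1$, then $A(\{u\mid\langle y,u\rangle>0\})^\circ\not\subset y^\perp$.

**Proof:** (i) This follows from homogeneity, the definition of $A(u)$, and a finite covering of $U$.

(ii) Since $D(u,\varepsilon)\subset B_{N_n}(u,\varepsilon)$, (3.1) gives $d_N(u,A(u)^\circ)\le\varepsilon$ for every $\varepsilon$ small for $u$.

(iii) Let $\varepsilon$ be small for $u$, and choose $w_n\in W_n(D(u,\varepsilon))$ with limit $w$. Let $\|tw\|_2<\varepsilon/2$ and $\delta<\varepsilon/4$. By Fact 3.1(i), for almost all $n$,

$$\partial\phi_n(D(u,\delta))=\partial\phi_n(D(u+tw_n,\delta))\subset\partial\phi_n(D(u+tw,2\delta)).$$

Thus $A(u)\subset A(u+tw)$. The reverse inclusion follows from (i).

(iv) The flat in question equals $A(S)$ for a finite subset $S$ of the half-space. As in Lemma 3.1, we can scale $S$ so that $N(b-u)<\theta<1$ for all $u\in S$. For almost all $n$, the ball $B_{N_n}(b,\theta)$ contains a fixed neighborhood of $S$. By (3.1), there is a $w\in A(S)^\circ$ with $N(b-w)\le\theta$. Since $\langle y,b\rangle=1$ and $\langle y,\cdot\rangle\le N$, we have $\langle y,w\rangle\ge1-\theta>0$. ∎

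Our next result says that no essential gradient of $\phi_n$ is confined to a region which collapses in the limit.

**Fact 4.2:** If $S$ is dense in $E$, then $\dim A(S)=m$.

**Proof:** Let $X\triangleq\{u\ne0\mid A(u)\not\subset A(S)\}$. Suppose first that $X$ is empty. Fact 4.1(i), applied to the unit sphere, shows that $A(S)_n$ contains the gradients of all linear pieces of $\phi_n$ for almost all $n$. The result then follows from $W_n(E)=\{0\}$.

Suppose now that $X$ is not empty, and choose $u\in X$ with $\dim A(u)$ minimal. Let $\varepsilon<\|u\|_2$ be small for $u$, and put $D=D(u,\varepsilon)$. Each $u'\in X\cap D$ has $A(u')=A(u)$ by minimality. Hence, by Fact 4.1(ii),

$$X\cap D\subset A(u)^\circ.\tag{4.1}$$

If $\dim A(u)=0$, then $A(u')=A(u)$ throughout $D$, which is impossible because $D$ meets $S$. Thus $W_n(D)$ is a proper subspace for almost all $n$.

By (2.1), for almost all $n$ there is an open subset of $D(u,\varepsilon/4)$ on which $\nabla\phi_n$ equals a vector $\xi_n\notin A(S)_n$. Choose $z_n$ in this subset but outside $W_n(D)$. Let $p_n$ be its orthogonal projection onto $W_n(D)$, and put

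$$z_n'\triangleq p_n+\lambda_n(z_n-p_n),\qquad\lambda_n\triangleq\frac{\varepsilon}{2\|z_n-p_n\|_2}.$$

By Fact 4.1(ii), the distance from $u$ to $W_n(D)$ tends to zero. Therefore $u'\triangleq\lim z_n'$ satisfies $\|u'-u\|_2\le3\varepsilon/4$.

For almost all $n$, the points $z_n'$ and $\lambda_nz_n$ lie in the open convex cone generated by $D$, and differ by an element of $W_n(D)$. Fact 3.1 gives $\xi_n\in\partial\phi_n(z_n')$, so $u'\in X\cap D$. But $z_n'$ is at distance $\varepsilon/2$ from $W_n(D)$, so $u'\notin A(u)^\circ$. This contradicts (4.1). ∎

Call a subspace $H$ *full* if $\dim A(S)=m$ for every dense subset $S$ of $H$. Put $H_y^\pm\triangleq\{h\in H\mid\pm\langle y,h\rangle>0\}$. We say that a vector $y$, not orthogonal to $H$, *splits* $H$ if there are vectors

$$w^\pm\in H\cap A(H_y^\pm)^\circ\quad\text{with}\quad\langle y,w^\pm\rangle=\pm1.\tag{4.2}$$

By Fact 4.2, $E$ is full. By Fact 4.1(iv), applied at $b$ and $-b$, every gradient of $N$ splits $E$. The following lemma replaces the induction step of Section 3.

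**Lemma 4.1:** Let $H$ be full, and let $y$ split $H$, with vectors $w^\pm$. Put $H'\triangleq H\cap y^\perp$, and define $R:H\to H'$ by

$$R(h)\triangleq h-\langle y,h\rangle_+w^+-\langle y,h\rangle_-w^-.$$

Then: a) $A(h)\subset A(R(h))$ for all $h\in H$; b) $H'$ is full; c) every $y'$ which splits $H$ and is not orthogonal to $H'$ also splits $H'$.

**Proof:** a) Let $h\in H_y^\pm$. By Fact 4.1(iii), $A(\cdot)$ is locally constant, and hence constant, on the half-line $\{R(h)+tw^\pm\mid t>0\}$, which contains $h$. Letting $t\searrow0$ and using Fact 4.1(i) gives a). Dividing by $t$ and letting $t\to\infty$ gives $A(h)\subset A(w^\pm)$. Since $w^\pm\in H_y^\pm$, it follows that

$$A(H_y^\pm)=A(w^\pm).\tag{4.3}$$

b) If $S$ is dense in $H'$, then $R^{-1}(S)$ is dense in $H$. By a), $A(R^{-1}(S))\subset A(S)$.

c) Fact 4.1(iii), used with both signs of $t$, shows that for $h\in H'$,

$$H\cap A(h)^\circ\not\subset y^\perp\ \Longrightarrow\ A(h)\subset A(H_y^+)\ \text{ and }\ A(h)\subset A(H_y^-).\tag{4.4}$$

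Suppose that $y'$ does not split $H'$. Changing its sign if necessary, we may assume that the failure occurs on $U\triangleq\{h\in H'\mid\langle y',h\rangle>0\}$. Let $T\triangleq H\cap A(U)^\circ$. Then $\langle y',\cdot\rangle$ vanishes on $T\cap y^\perp$, so for some $\lambda$,

$$\langle y',v\rangle=\lambda\langle y,v\rangle\quad\text{for all }v\in T.\tag{4.5}$$

Since $U\subset H_{y'}^+$ and $y'$ splits $H$, the left side of (4.5) is not identically zero. Hence $\lambda\ne0$ and $T\not\subset y^\perp$. Changing the sign of $y$ if necessary, we assume that $\lambda>0$.

Now (4.4) applies to every $h\in U$, and gives $A(U)\subset A(H_y^-)$. Therefore $w^-\in T$, and $\langle y',w^-\rangle=-\lambda<0$. By (4.3),

$$A(U)\subset A(H_y^-)=A(w^-)\subset A(H_{y'}^-).\tag{4.6}$$

Because $y'$ splits $H$, there is a $v\in H\cap A(H_{y'}^-)^\circ$ with $\langle y',v\rangle=-1$. By (4.6), $v\in T$, and by (4.5), $\langle y,v\rangle\ne0$. Thus (4.4) also applies to every $h\in H'$ with $\langle y',h\rangle<0$.

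We conclude that $A(S)\subset A(H_y^+)$ for the dense subset $S=H'\setminus(y')^\perp$ of $H'$. By b), $\dim A(H_y^+)=m$. This contradicts $0\ne w^+\in A(H_y^+)^\circ$. ∎

**Proof of Theorem 4.1:** Choose a basis $y_1,\dots,y_m$ of $E$ consisting of gradients of $N$. Put $H_0=E$ and $H_j=H_{j-1}\cap y_j^\perp$. By Lemma 4.1 and induction, $H_{j-1}$ is full and is split by each of $y_j,\dots,y_m$.

Let $w_j^\pm$ be vectors as in (4.2) for $H_{j-1}$ and $y_j$. Let $A_j^\pm$ be the corresponding flats, and let $R_j$ be the map of Lemma 4.1. Choose $w_{j,n}^\pm\to w_j^\pm$ such that $\langle\cdot,w_{j,n}^\pm\rangle$ has a constant value $c_{j,n}^\pm$ on $(A_j^\pm)_n$.

Fix signs $\sigma_1,\dots,\sigma_m$ and an index $j$. Consider the compact set of points $u=\sum_it_iw_i^{\sigma_i}$ with $t\in[0,1]^m$ and $t_j=1$. The maps $R_1,\dots,R_{j-1}$ successively remove the first $j-1$ terms of this sum. The remainder lies in $H_{j-1}$, and its inner product with $y_j$ has sign $\sigma_j$. By Lemma 4.1 a), $A(u)\subset A_j^{\sigma_j}$. Fact 4.1(i) now shows that, for almost all $n$ and all these $t$,

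$$\langle\xi,w_{j,n}^{\sigma_j}\rangle=c_{j,n}^{\sigma_j}\quad\text{for all }\xi\in\partial\phi_n\Big(\sum_it_iw_{i,n}^{\sigma_i}\Big).\tag{4.7}$$

There are finitely many pairs $(\sigma,j)$, and $\phi_n$ is homogeneous. Hence, for almost all $n$, (4.7) holds for every $\sigma$ and $j$ whenever $t\ge0$ and $t_j=\max_it_i>0$.

Join any $t\ge0$ to the origin by the polygonal path which always lowers the largest coordinates together. Apply the mean value theorem on each segment and use (4.7). This yields

$$\phi_n\Big(\sum_it_iw_{i,n}^{\sigma_i}\Big)=\sum_it_ic_{i,n}^{\sigma_i}\quad\text{for all }t\ge0\text{ and all }\sigma.\tag{4.8}$$

Let $P_n$ and $Q_n$ have columns $\frac12(w_{j,n}^+-w_{j,n}^-)$ and $\frac12(w_{j,n}^++w_{j,n}^-)$, respectively. Then (4.8) says that, for suitable vectors $\alpha_n$ and $\beta_n$,

$$\phi_n(P_ns+Q_n|s|)=\langle\alpha_n,s\rangle+\langle\beta_n,|s|\rangle\quad\text{for all }s\in\mathbb R^m.\tag{4.9}$$

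Let $P$ and $Q$ be the limits of these matrices, and let $Y$ have rows $y_i^T$. We have $\langle y_i,w_j^\pm\rangle=0$ for $i<j$, and $\langle y_j,w_j^\pm\rangle=\pm1$. Thus $YP$ is unit lower triangular and $YQ$ is strictly lower triangular.

It follows that $P_n$ is invertible for almost all $n$, and that $L_n\triangleq-P_n^{-1}Q_n$ converges to the strictly lower triangular matrix $-(YP)^{-1}YQ$. By continuity of the spectral radius, $\rho(|L_n|)<\gamma$ for almost all $n$.

For such $n$ and any $z$, the equation $s=P_n^{-1}z+L_n|s|$ has a unique solution, and this solution satisfies $z=P_ns+Q_n|s|$. Substituting in (4.9) gives

$$\phi_n(z)=\langle\alpha_n,P_n^{-1}z\rangle+\langle L_n^T\alpha_n+\beta_n,|s|\rangle.$$

This is an independent abs-form with $\rho(|L_n|)<\gamma$, contrary to the choice of $\phi_n$. ∎

By Corollary 3.1 a), Theorem 4.1 also holds for every finite convex function, after a translation and the subtraction of a constant.

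## 5. Conclusion

For homogeneous Lipschitz functions on $\mathbb R^m$, and for convex functions up to translation, we have determined when one generalized gradient can replace the bundle over a ball. An exact replacement is confined to signed sums of maxima. A replacement with arbitrarily small loss of radius characterizes the piecewise linear abs-normal forms satisfying LIKQ. In each fixed dimension, a small loss forces an implicit form with weak feedback. For all these forms the perturbation is obtained by thresholding the switching variables, and it yields c.d.f. maps whenever the chain rule holds with equality.

The number $\eta$ in Theorem 4.1 comes from a compactness argument. We do not know whether it can be chosen independently of $m$.
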